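# ON THE LIMITS OF POSTERIOR DISTRIBUTIONS WHEN A PRIOR IS APPROXIMATED BY MIXTURES OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a prior on the probability measures on a Polish space, for instance a parametric Bayes model, and let priors $Q_j$ converge weakly to $Q$. We determine what the posteriors can converge to. (i) If $Q$ is dominated by a nonatomic measure, the almost everywhere limits of the unnormalized posteriors are exactly the symmetric sequences which obey Bayes' rule with the equality replaced by an inequality. (ii) If the mean of $Q$ is nonatomic and the data are drawn under $Q_j$, the limits in law are exactly the coherent exchangeable arrays of beliefs indexed by subsamples. In both cases every limit is attained by finite mixtures of Dirichlet processes. (iii) In the setting of (i), if the $Q_j$ are mixtures of Dirichlet processes with uniformly integrable base densities, the unnormalized posteriors converge in mean to those of $Q$ at every sample size if and only if the prior second moment of $P(A)$ converges uniformly in $A$. Without uniform integrability, no finite number of sample sizes controls the rest.

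*Key words and phrases.* Mixture of Dirichlet processes, adequacy, convergence of posteriors, generalized posterior, exchangeable array, secret sharing.

## 1. Introduction.

A parametric Bayes model consists of distributions $P_\theta$ on a sample space $\mathcal X$ and a prior $\tau(d\theta)$. It may be regarded as a prior $Q$ on the set of all probability measures on $\mathcal X$, namely the law of $P_\theta$. If $p$ denotes the density of $P$, inference from $x=(x_1,\dots,x_n)$ rests on the unnormalized posterior $\nu_n(dP|x)=p(x_1)\cdots p(x_n)Q(dP)$. Its total mass is the marginal likelihood, and its normalization is the posterior. It is determined by $\nu_0=Q$ and Bayes' rule,

$$\nu_{n+1}(dP|x,y)=p(y)\,\nu_n(dP|x).\tag{1}$$

Dalal and Hall [9] proved that every prior is a weak limit of mixtures of Dirichlet processes (Ferguson [13], Antoniak [2]), a property they called adequacy. They deduced that suitable parametric Bayes rules can be approximated by nonparametric ones when there is no sample. They also cautioned that posteriors need not be approximated unless further conditions are imposed. This leaves two questions: what can the posteriors converge to, and what are the further conditions?

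Later work gives partial answers of two kinds. On the positive side, posteriors are stable when the likelihood is a sufficiently regular function of the unknown (Diaconis and Ylvisaker [11], Sprungk [21]). Particular approximations by Dirichlet mixtures are studied by Regazzini and Sazonov [19], and general criteria for convergence of conditional expectations by Goggin [14] and Crimaldi and Pratelli [8]. On the negative side, Owhadi, Scovel and Sullivan [18] showed that, for given and finely observed data, a small change of the model can move a posterior expectation essentially across its whole range. To our knowledge the set of possible limits has not been identified. The difficulty is that a single prior must produce the posteriors for all samples of all sizes, and these are linked by exchangeability.

In this paper we identify that set, in two senses.

First, let $Q$ be dominated by a nonatomic measure, and consider convergence at almost every sample. We show that the limits are exactly the symmetric solutions of (1) with "$=$" replaced by "$\le$" (Theorem 1). Thus the limiting Bayes factor against $Q$ is at most one, and its deficit bounds the error of the limiting posterior. In the normal example of [9], every symmetric estimator is a limit of Bayes rules, with a positive limiting Bayes factor.

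Second, let $Q$ have a nonatomic mean, and let the data be drawn under the approximating prior, as they are when Bayes risks are computed. Subsequential limits in law then always exist. They are exactly the models in which each subsample carries side information, subject only to exchangeability and coherence (Theorem 2).

We then give the further condition. For a dominated $Q$ and approximations with uniformly integrable base densities, the behavior of two observations decides convergence at every sample size (Theorem 3). In all three theorems each sample size is held fixed while the prior converges, and no rates are claimed.

Several ideas are borrowed. Hiding information in the fine digits of an observation is familiar in the theory of adapted topologies [3], and Theorem 2 is an exchangeable counterpart of the completion of the space of process laws by Bartl, Beiglböck and Pammer [4]. To release information to prescribed subsamples we use secret sharing (Shamir [20]), in the additive form of Ito, Saito and Nishizeki [15]. We compare sampling with and without replacement as in Diaconis and Freedman [10]. The second moment argument in Theorem 3 is of the kind used for quasi-random graphs [7].

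## 2. Preliminaries.

Let $\mathcal X$ be a Polish space with a metric bounded by 1, and let $\mathcal M$ be its space of probability measures with the weak topology. Write $Ph=\int h\,dP$. We metrize $\mathcal M$ by
$$d(P,P')=\sum_{l\ge1}2^{-l}|Ph_l-P'h_l|,$$
where $(h_l)$ is a convergence determining sequence of 1-Lipschitz functions bounded by 1. The total variation norm is $\|\cdot\|$. For a signed measure $\nu$ on $\mathcal M$, $\|\nu\|_*$ is the supremum of $\int\psi\,d\nu$ over 1-Lipschitz $\psi$ bounded by 1. This norm metrizes weak convergence of finite positive measures. The symbol $\mathcal L$ denotes a law or a conditional law.

Under a prior $Q$, the measure $P$ has law $Q$ and, given $P$, the observations $X_1,X_2,\dots$ are i.i.d. from $P$. The *mean* of $Q$ is the law of $X_1$. If $Q_j\to Q$ weakly, then the laws of $(P,X_1,\dots,X_n)$ converge weakly for each $n$.

Throughout, $\lambda$ is a **nonatomic** probability measure on $\mathcal X$, and "a.e." refers to $\lambda^n$. For any prior let $m_n$ be the density of the absolutely continuous part of $\mathcal L(X_1,\dots,X_n)$ with respect to $\lambda^n$. The *unnormalized posterior* is
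$$\nu_n(\cdot|x)=m_n(x)\,Q(\cdot|x).$$
It is determined a.e., whichever version of the posterior is used. For $Q_j$ we write $m_{j,n}$, $\nu_{j,n}$ and $E_j$. We say that $Q$ is *dominated* by $\lambda$ if $P\ll\lambda$ for $Q$-almost every $P$. The density $p(x)$ can then be chosen jointly measurable in $(P,x)$, and $\nu_n$ has the form given in Section 1.

Fix a countable base of $\mathcal X$ consisting of balls with $\lambda$-null boundaries. Let $\mathcal A_N$ be the partition generated by the first $N$ balls, and let $[x]_N$ be the cell containing $x$. These partitions increase and generate the Borel sets, and $\operatorname{diam}[x]_N\to0$ for every $x$. Conditional expectation under $\lambda^n$ given the product partition $\mathcal A_N^n$ is denoted by $\Pi_N$.

The Dirichlet process with mass $M$ and base probability $F$ is denoted by $\mathcal D(MF)$. We use three standard facts about it ([13], [6]):

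- $E(Ph-Fh)^2\le1/(M+1)$ when $|h|\le1$.
- $\Pr(X_1=X_2)\ge1/(M+1)$.
- A sample of size $n$ can be coupled with an i.i.d. sample from $F$ so that the two differ with probability at most $\binom n2/M$.

**LEMMA 1.** *Let $(P,\xi)$ and $(\tilde P,P',X')$ be random elements, with $P,\tilde P,P'\in\mathcal M$ and $\xi,X'\in\mathcal X^n$. Put*
$$\eta=\|\mathcal L(P,\xi)-\mathcal L(\tilde P,X')\|,\qquad \delta=E\,d(\tilde P,P').$$
*Let $\pi_x=\mathcal L(P|\xi=x)$ and $\pi'_x=\mathcal L(P'|X'=x)$, and let $m,m'$ be the densities of the absolutely continuous parts of $\mathcal L(\xi),\mathcal L(X')$. Then*
$$\int\|m(x)\pi_x-m'(x)\pi'_x\|_*\,\lambda^n(dx)\le\eta+\delta,\qquad E\|\pi_{X'}-\pi'_{X'}\|_*\le2\eta+\delta .$$

**PROOF.** Let $\tilde\pi_x=\mathcal L(\tilde P|X'=x)$. Since $\|\tilde\pi_x-\pi'_x\|_*\le E[d(\tilde P,P')|X'=x]$, replacing $\pi'$ by $\tilde\pi$ costs at most $\delta$ in either inequality. Let $\sigma$ dominate $\lambda^n$, $\mathcal L(\xi)$ and $\mathcal L(X')$, and let $u,u'$ be the densities of the last two. Then $\int\|u\pi-u'\tilde\pi\|\,d\sigma=\eta$. Removing a $\lambda^n$-null set which carries the singular parts gives the first inequality. The second follows from $u'\|\pi-\tilde\pi\|\le\|u\pi-u'\tilde\pi\|+|u-u'|$. ∎

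The limits in law will be exchangeable arrays, for which see [1] and [17]. No representation theorem for arrays will be needed.

**DEFINITION.** A *coherent array over $Q$* is a family $(P,(X_i)_{i\ge1},(\pi_S))$, where $S$ runs over the finite subsets of $\{1,2,\dots\}$ and $\pi_S$ is a random probability measure on $\mathcal M$, such that:

- **(C1)** $P$ has law $Q$ and, given $P$, the $X_i$ are i.i.d. from $P$;
- **(C2)** the joint law is unchanged when a finite permutation is applied to the indices $i$ and the sets $S$;
- **(C3)** $\pi_\emptyset=Q$ and $\pi_S=\mathcal L(P|\mathcal F_S)$, where $\mathcal F_S=\sigma(X_i,\pi_T: i\in S,\ T\subset S)$.

The *posterior array* of $Q$ is the coherent array with $\pi_S=Q(\cdot|X_S)$, where $X_S=(X_i)_{i\in S}$.

## 3. Some results on coded mixtures of Dirichlet processes.

In this section we construct a finite mixture of Dirichlet processes under which each subsample reveals a prescribed secret. Apart from an error which tends to zero, a sample reveals only its own approximate position and the secrets of its subsamples.

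Fix integers $N\ge2$ and $q\ge1$. Let $P,X_1,\dots,X_N$ be distributed according to $Q$. Suppose that a random *secret* $Y_T$, with values in the cyclic group $\mathbb Z_q$, is defined on the same space for each nonempty $T\subset\{1,\dots,N\}$.

Given all these variables, and independently for different $T$, choose *shares* $(s_{T,i})_{i\in T}$ uniformly from the solutions in $\mathbb Z_q^T$ of
$$\sum_{i\in T}s_{T,i}=Y_T.\tag{2}$$
The *message* of individual $i$ is
$$C_i=\big(i,\ [X_i]_N,\ (s_{T,i})_{T\ni i}\big).$$
It consists of a label, a cell and $2^{N-1}$ shares. There are finitely many possible messages.

**LEMMA 2.** *Let $S\subset\{1,\dots,N\}$ have $n$ elements. Given $P$, all the $X_i$ and all the $Y_T$, the shares held by the members of $S$ are uniformly distributed on the solutions of the equations (2) with $\emptyset\ne T\subset S$. There are $q^{\,n2^{N-1}-(2^n-1)}$ such solutions.*

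**PROOF.** If $T\not\subset S$, the members of $S$ hold a proper subset of the shares of $Y_T$. Any proper subset consists of independent uniform variables, whatever $Y_T$ is. If $T\subset S$, they hold all the shares, which are uniform subject to (2). The $2^n-1$ equations involve disjoint sets of variables. ∎

Next choose disjoint Borel *pieces* $A_c\subset\mathcal X$, one for each message $c$. We require that $A_c$ lie in the cell named in $c$, and that $\lambda(A_c)>0$ whenever $c$ has positive probability. Put
$$F=\frac1N\sum_{i=1}^N\lambda(\cdot|A_{C_i}).$$
Given everything so far, draw $P'$ from $\mathcal D((N-1)F+\lambda)$, and then draw $X'_1,X'_2,\dots$ i.i.d. from $P'$.

The law $Q_N$ of $P'$ will be called a *coded mixture*. Since $F$ takes finitely many values, $Q_N$ is a finite mixture of Dirichlet processes. Each parameter is at least $\lambda$, so the marginal densities are positive a.e. and the posteriors are determined a.e. If $\lambda$ has full support, so does $Q_N$ ([9], Section 3).

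For $n\le N$ we also define an *ideal sample*. Draw labels $I_1,\dots,I_n$ at random without replacement, independently of everything else. Then draw $\xi_k$ from $\lambda(\cdot|A_{C_{I_k}})$, independently for $k=1,\dots,n$.

**LEMMA 3.** *For any choice of secrets and pieces,*
$$\|\mathcal L(P,X'_1,\dots,X'_n)-\mathcal L(P,\xi_1,\dots,\xi_n)\|\le 2n^2/N,$$
$$E\,d(P,P')\le4N^{-1/2}+E\operatorname{diam}[X_1]_N .$$
*In particular $Q_N\to Q$ weakly as $N\to\infty$.*

**PROOF.** Condition on $P$ and the messages. The Dirichlet process has mass $N$ and base probability $\bar F=(1-1/N)F+\lambda/N$. Its sample agrees with an i.i.d. sample from $\bar F$ except with probability $\binom n2/N$. The latter uses the component $\lambda$ with probability at most $n/N$, and repeats a label with probability at most $\binom n2/N$. If neither happens, it is an ideal sample. The three probabilities add up to $n^2/N$, which proves the first inequality.

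For $h=h_l$, consider the chain
$$P'h,\qquad \bar Fh,\qquad Fh,\qquad N^{-1}\sum_i h(X_i),\qquad Ph .$$
The expected absolute differences of consecutive terms are at most $(N+1)^{-1/2}$, $2/N$, $E\operatorname{diam}[X_1]_N$ and $N^{-1/2}$. Summing over $l$ with weights $2^{-l}$ gives the second inequality. ∎

## 4. The limits of posterior distributions.

We begin with convergence at almost every sample.

**THEOREM 1.** *Let $Q$ be dominated by the nonatomic measure $\lambda$. For $n\ge1$ let $\mu_n(\cdot|x)$, $x\in\mathcal X^n$, be a measurable family of finite measures on $\mathcal M$, and put $\mu_0=Q$. The following are equivalent.*

(a) *There are priors $Q_j\to Q$ such that, for every $n$, $\nu_{j,n}(\cdot|x)\to\mu_n(\cdot|x)$ weakly for a.e. $x$.*

(b) *Each $\mu_n$ is a.e. symmetric in $x$ and, for every $n\ge0$ and a.e. $(x,y)$,*
$$\mu_{n+1}(dP|x,y)\le p(y)\,\mu_n(dP|x).\tag{3}$$

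(c) *$\mu_n(dP|x)=w_n(P,x)\,\nu_n(dP|x)$ a.e., for measurable functions $w_n$ which are symmetric in $x$ and satisfy*
$$1\ge w_1(P,x_1)\ge w_2(P,x_1,x_2)\ge\cdots\ge0.$$

(d) *Statement* (a) *holds with each $Q_j$ a finite mixture of Dirichlet processes whose parameters are equivalent to $\lambda$.*

**PROOF.** *(a) implies (b).* Symmetry is inherited from $\nu_{j,n}$. Let $Z$ be a $\lambda^n$-null set carrying the singular part of the law of $(X_1,\dots,X_n)$ under $Q_j$. On $\{x\notin Z\}$ the law of $(P,X_1,\dots,X_{n+1})$ equals $\nu_{j,n}(dP|x)\lambda^n(dx)P(dy)$. Since $Z\times\mathcal X$ is null,
$$\nu_{j,n+1}(dP|x,y)\,\lambda^n(dx)\lambda(dy)\le\nu_{j,n}(dP|x)\,\lambda^n(dx)P(dy).$$
Hence, for a bounded Lipschitz function $\Psi\ge0$ on $\mathcal M\times\mathcal X$ and a.e. $x$,
$$\iint\Psi(P,y)\,\nu_{j,n+1}(dP|x,y)\,\lambda(dy)\le\int\Big[\int\Psi(P,y)P(dy)\Big]\nu_{j,n}(dP|x).$$
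The bracket is a bounded continuous function of $P$, so the right side converges. Applying Fatou's lemma on the left gives the same inequality with $\mu$ in place of $\nu_j$.

Countably many $\Psi$ suffice to compare two finite measures. One may take $\min(1,k\operatorname{dist}(\cdot,O^c))$, with $k$ an integer and $O$ a finite union of basic open sets. It follows that
$$\mu_{n+1}(dP|x,y)\,\lambda^n(dx)\lambda(dy)\le\mu_n(dP|x)\,\lambda^n(dx)\,p(y)\lambda(dy).$$
This is (3), because the Borel sets of $\mathcal M$ are countably generated.

*(b) implies (c).* By (1), (3) and induction, $\mu_n\le\nu_n$ a.e. Let $w_n\in[0,1]$ be the derivative of $\mu_n(dP|x)\lambda^n(dx)$ with respect to $\nu_n(dP|x)\lambda^n(dx)$. Outside null sets of the latter measures, the $w_n$ are symmetric and decreasing in $n$. Replace $w_n(P,x)$ by the minimum of $w_k(P,\cdot)$ over all ordered subsamples of $x$ of all sizes $k\le n$. This changes $w_n$ only on a null set, and makes both properties hold everywhere.

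*(c) implies (d).* We use Section 3 with $q=N$. Let $U$ be uniform on $(0,1)$ and independent of $P,X_1,\dots,X_N$. Call $T$ *alive* if $U\le w_{|T|}(P,X_T)$. By monotonicity, every nonempty subset of an alive set is alive. Let the secrets of alive sets be independent and uniform on $\mathbb Z_q$, and let all other secrets be $0$.

Each cell is named in $R=Nq^{2^{N-1}}$ messages. Since $\lambda$ is nonatomic, we may split each cell into $R$ pieces of equal measure and assign one to each of these messages. Null cells may be ignored.

Almost every $x\in\mathcal X^n$ then determines $n$ messages. Call $x$ *ordinary* if their labels are distinct, forming a set $S$, and if the sum in (2) is nonzero for every nonempty $T\subset S$. Under $\lambda^n$ the labels are independent and uniform, and so are the shares given the labels. Thus
$$\lambda^n(x\text{ is not ordinary})\le(n^2+2^n)/N.\tag{4}$$

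We compute the density of the ideal sample, given $P$, at an ordinary $x$. Let $B=[x_1]_N\times\cdots\times[x_n]_N$. There are four factors.

1. The labels have probability $1/(N)_n$, where $(N)_n=N(N-1)\cdots(N-n+1)$.
2. The required secrets are all nonzero, which forces $S$ to be alive. So the required cells and secrets have probability $q^{-(2^n-1)}\int_Bw_n(P,z)P^n(dz)$.
3. By Lemma 2 the required shares then have probability $q^{-n2^{N-1}+(2^n-1)}$.
4. Given the messages, the density at $x$ is $R^n/\lambda^n(B)$.

Their product is
$$\frac{N^n}{(N)_n}\cdot\frac1{\lambda^n(B)}\int_Bw_n(P,z)P^n(dz)=\frac{N^n}{(N)_n}\,\Pi_N\big(w_n\,p^{\otimes n}\big)(x).$$
By the martingale theorem the right side converges to $w_np^{\otimes n}$ in $L^1(Q\times\lambda^n)$. With (4), this shows that the unnormalized conditional law of $P$ given the ideal sample tends to $\mu_n$ in $\lambda^n$-measure. By Lemmas 1 and 3, so does the unnormalized posterior of $Q_N$, in the norm $\|\cdot\|_*$. Also $Q_N\to Q$. A diagonal subsequence converges a.e. for every $n$.

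Finally, (d) trivially implies (a). ∎

Lemma 3 changes only by terms tending to zero if each base probability is altered by $1/N$ in total variation. So when $\lambda$ is equivalent to Lebesgue measure on $\mathbb R^k$, the base densities in (d) may be taken to be finite normal mixtures.

We turn to limits in law. Here $Q$ need not be dominated. Arrays are given the product topology.

**THEOREM 2.** (a) *If $Q_j\to Q$ weakly, the laws of the posterior arrays of the $Q_j$ are relatively compact, and every limit point is the law of a coherent array over $Q$.*

(b) *Suppose the mean of $Q$ is nonatomic. Then every coherent array over $Q$ is the limit in law of the posterior arrays of finite mixtures of Dirichlet processes $Q_N\to Q$. These can be chosen to have the same mean as $Q$, and so that the law of $(P(B_1),\dots,P(B_k))$ converges to its law under $Q$ for all Borel sets $B_1,\dots,B_k$.*

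**PROOF.** (a) The laws of $P$ and of each $X_i$ converge. The random measure $\pi_S$ has expectation $Q_j$, and these expectations are tight. By Markov's inequality the laws of $\pi_S$ are tight. There are countably many coordinates, so the joint laws are relatively compact.

Properties (C1), (C2) and $\pi_\emptyset=Q$ clearly hold for any limit point. For each $j$,
$$E_j\Big[\Big(\psi(P)-\int\psi\,d\pi_S\Big)\,\Phi\big(X_S,(\pi_T)_{T\subset S}\big)\Big]=0$$
for all bounded continuous $\psi$ and $\Phi$, because the argument of $\Phi$ is a function of $X_S$. The integrand is a bounded continuous function of the array. The identity therefore passes to the limit, where it gives (C3).

(b) Let $\lambda$ be the mean of $Q$. Choose increasing finite partitions $\mathcal B_N$ of the space of priors which generate its Borel sets. In Section 3, let $P,X_1,\dots,X_N$ come from the given array. Let $q$ be the number of cells of $\mathcal B_N$, and let $Y_T$ be the index of the cell containing $\pi_T$.

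Choose the pieces so that $\lambda(A_c)=\Pr(C_{I_1}=c)$. This is possible because $\lambda$ is nonatomic and the probabilities of the messages naming a cell $A$ add up to $\lambda(A)$. Then
$$EF=\sum_c\lambda(A_c)\,\lambda(\cdot|A_c)=\lambda,$$
so $Q_N$ has mean $\lambda$.

Fix $n$ and $S\subset\{1,\dots,n\}$, and write $I(T)=\{I_k:k\in T\}$. The ideal subsample $\xi_S$ determines the messages $C_{I_k}$, $k\in S$, and given these it is independent of $P$. The messages determine
$$(I_k)_{k\in S},\qquad([X_{I_k}]_N)_{k\in S},\qquad(Y_{I(T)})_{\emptyset\ne T\subset S},$$
and by Lemma 2 they are independent of $P$ given these quantities. By (C2), the relabelled array $(P,(X_{I_k}),(\pi_{I(T)}))$ is independent of the labels and has the law of the original array restricted to $\{1,\dots,n\}$. Consequently
$$\big(P,\ (X_{I_k})_{k\le n},\ (\mathcal L(P|\xi_S))_S\big)\quad\text{and}\quad\big(P,\ (X_k)_{k\le n},\ (\mathcal L(P|\mathcal F_S^N))_S\big)$$
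have the same law. Here $\mathcal F^N_S$ is generated by the $\mathcal A_N$-cells of the $X_i$, $i\in S$, and the $\mathcal B_N$-cells of the $\pi_T$, $T\subset S$.

As $N\to\infty$, $\mathcal F_S^N$ increases to $\mathcal F_S$. By the martingale theorem and (C3), $\mathcal L(P|\mathcal F^N_S)\to\pi_S$ almost surely. Also $\xi_k$ lies in the same cell as $X_{I_k}$. So $(P,(\xi_k),(\mathcal L(P|\xi_S)))$ converges in law to the given array restricted to $\{1,\dots,n\}$. By Lemma 3, and Lemma 1 applied to each $S$, the posterior array $(P',(X'_k),(Q_N(\cdot|X'_S)))$ has the same limit.

For the last assertion, approximate $1_B$ in $L^1(\lambda)$ by a bounded continuous $h$. The bound $E|P(B)-Ph|\le\int|1_B-h|\,d\lambda$ holds under $Q$ and under every $Q_N$. Weak convergence therefore gives the stated convergence of joint laws. ∎

The base densities of a coded mixture are concentrated on very small sets. The last theorem of this section shows that when such concentration is excluded, one simple condition controls all sample sizes. We allow $M=\infty$, with the convention that $\mathcal D(\infty F)$ is the point mass at $F$. Priors on densities are thus included.

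**THEOREM 3.** *Let $Q$ be dominated by the nonatomic measure $\lambda$, and let $Q_j\to Q$ weakly. Suppose that under $Q_j$ a mass $M\in(0,\infty]$ and a $\lambda$-density $f$ are drawn at random, and then $P$ is drawn from $\mathcal D(Mf\lambda)$. Assume that*
$$u(c)=\sup_jE_j\int(f-c)^+\,d\lambda\to0\quad\text{as }c\to\infty.\tag{5}$$
*The following are equivalent.*

(a) *$\sup_A|E_jP(A)^2-EP(A)^2|\to0$, the supremum being over Borel sets and $E$ referring to $Q$.*

(b) *$\int\|\nu_{j,n}(\cdot|x)-\nu_n(\cdot|x)\|_*\,\lambda^n(dx)\to0$ for every $n$.*

(c) *$m_{j,2}\to m_2$ in $\lambda^2$-measure.*

**PROOF.** Taking total masses shows that (b) implies (c). By Scheffé's argument, (c) implies that the law of $(X_1,X_2)$ converges in total variation. This gives (a), since $EP(A)^2=\Pr(X_1\in A,X_2\in A)$.

Assume (a). The diagonal of $\mathcal X^2$ is closed and has probability zero under $Q$. Hence
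$$E_j(M+1)^{-1}\le \Pr\nolimits_j(X_1=X_2)\to0.$$
By the facts in Section 2 and Lemma 1, replacing $P$ by $f\lambda$ affects neither the weak convergence nor (a) nor (b). We may therefore suppose $M=\infty$.

Put $\Delta(A,B)=E_jP(A)P(B)-EP(A)P(B)$. For disjoint sets,
$$2\Delta(A,B)=\Delta(A\cup B,A\cup B)-\Delta(A,A)-\Delta(B,B).$$
Splitting two arbitrary sets into disjoint parts, we see that $\Delta(A,B)\to0$ uniformly. Integrating over level sets gives
$$\eta_j=\sup_{|s|\le1}|E_j(Ps)^2-E(Ps)^2|\to0 .$$

Let $h=f-\Pi_Nf$, and let $\gamma_N=E(\int|p-\Pi_Np|\,d\lambda)^2$. The martingale theorem gives $\gamma_N\to0$. For measurable $s$ with $|s|\le1$ we have $\int sh\,d\lambda=P(s-\Pi_Ns)$, so
$$E_j\Big(\int sh\,d\lambda\Big)^2\le4\eta_j+\gamma_N .$$
Let $G$ be any random variable with $|G|\le1$, and take $s(x)$ to be the sign of $E_j[Gh(x)]$. The Cauchy–Schwarz inequality gives
$$\int|E_j[Gh(x)]|\,\lambda(dx)=E_j\Big[G\int sh\,d\lambda\Big]\le(4\eta_j+\gamma_N)^{1/2}.\tag{6}$$

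Now write
$$\prod_{i}f(x_i)-\prod_i\Pi_Nf(x_i)=\sum_{k=1}^nh(x_k)\prod_{i<k}f(x_i)\prod_{i>k}\Pi_Nf(x_i).$$
In each term, truncate the factors other than $h$ at $c$. Since $\int|h|\,d\lambda\le2$, Jensen's inequality shows that this changes the term by at most $2(n-1)u(c)$ in $L^1(Q_j\times\lambda^n)$. Apply (6) in the variable $x_k$, with the other variables fixed. For continuous $\psi$ with $|\psi|\le1$ we obtain
$$\int\Big|E_j\Big[\psi(P)\Big(\prod_if(x_i)-\prod_i\Pi_Nf(x_i)\Big)\Big]\Big|\,\lambda^n(dx)\le nc^{n-1}(4\eta_j+\gamma_N)^{1/2}+2n^2u(c).$$

On a product $A_1\times\cdots\times A_n$ of cells of positive measure, $\prod_i\Pi_Nf(x_i)=\prod_iP(A_i)/\lambda(A_i)$. This is a bounded function of $P$. It is continuous at $Q$-almost every $P$, because the cells have null boundaries. Hence
$$E_j\Big[\psi(P)\prod_i\Pi_Nf(x_i)\Big]\to E\Big[\psi(P)\prod_i\Pi_Np(x_i)\Big]$$
in $L^1(\lambda^n)$. The limit is within $n\gamma_N^{1/2}$ of $\int\psi\,d\nu_n(\cdot|x)$ in that norm. Letting $j$, then $N$, then $c$ tend to infinity, we find that
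$$\int\psi\,d\nu_{j,n}(\cdot|x)\to\int\psi\,d\nu_n(\cdot|x)\quad\text{in }L^1(\lambda^n).$$

Apply this to a countable convergence determining class containing $1$, and pass to subsequences. It follows that $\|\nu_{j,n}-\nu_n\|_*\to0$ in measure. This function is bounded by $m_{j,n}+m_n$, which converges in $L^1$. Thus (b) holds. ∎

## 5. Interpretation and applications.

We first restate Theorem 1 for normalized posteriors. The criterion is an exchangeable analogue of the bounded density condition by which Diaconis and Zabell [12] characterize a single act of conditioning.

**COROLLARY 1.** *Let $Q$ be dominated by the nonatomic measure $\lambda$. Let $g_n(\cdot|x)$, $n\ge1$, be probability measures on $\mathcal M$, measurable and symmetric in $x$, and put $g_0=Q$.*

(a) *There are priors $Q_j\to Q$ whose posteriors converge a.e. to $g_n$, and whose marginal likelihoods converge a.e. to finite positive limits $b_n$, for every $n$, if and only if*
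$$g_{n+1}(dP|x,y)\le K_{n+1}(x,y)\,p(y)\,g_n(dP|x)\quad\text{a.e.},\qquad n\ge0,\tag{7}$$
*for some finite measurable functions $K_n$. Finite mixtures of Dirichlet processes then suffice.*

(b) *For any such sequence, the limiting Bayes factor $B_n=b_n/m_n$ is a.e. at most 1, and a.e.*
$$\sup_C|g_n(C|x)-Q(C|x)|\le1-B_n(x).$$

(c) *If $\lambda$ has full support and nothing is required of the marginal likelihoods, then every such sequence $(g_n)$, whether or not it satisfies (7), is the a.e. limit of the posteriors of finite mixtures of Dirichlet processes converging to $Q$.*

**PROOF.** (a) Necessity is (3) with $\mu_n=b_ng_n$. Conversely, we may enlarge $K_n$ so that it is symmetric and at least 1. Define $b_0=1$ and
$$b_{n+1}(x)=\min_i\,b_n(x_{-i})/K_{n+1}(x),\tag{8}$$
where $x_{-i}$ omits the $i$th coordinate. Then $\mu_n=b_ng_n$ is symmetric and satisfies (3).

(b) The inequality $\mu_n\le\nu_n$ says that $Q(\cdot|x)\ge B_n(x)\,g_n(\cdot|x)$. Both assertions follow.

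(c) Choose a dense sequence $P_1,P_2,\dots$ in $\mathcal M$, each with a $\lambda$-density bounded away from zero. Let $\Upsilon_k$ be uniform on $P_1,\dots,P_k$. Push $g_n$ forward to the nearest of these $k$ points, and mix the result with weight $1/k$ of $\Upsilon_k$. The resulting kernels $g_n^k$ converge to $g_n$ for every $x$. They satisfy (7) relative to $Q^k=(1-1/k)Q+\Upsilon_k/k$.

By (a) there is a finite mixture within $1/k$ of $Q^k$ whose posteriors, for $n\le k$, are within $1/k$ of $g_n^k$ outside sets of measure $2^{-k}$. The Borel–Cantelli lemma completes the proof. ∎

Part (c) is a form of the brittleness of [18] which holds for almost all samples of all sizes at once. Part (b) shows its price: the limiting posterior can be far from the intended one only where the Bayes factor is small. A weaker statement of this kind holds even when the posteriors do not converge.

**PROPOSITION 1.** *Let $Q$ be dominated by $\lambda$, let $Q_j\to Q$, and let $P_0\ll\lambda$. For closed $C\subset\mathcal M$ and $t,\delta>0$,*
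$$\limsup_j\,P_0^n\{x:\nu_{j,n}(C|x)>t\,\nu_n(C|x)+\delta\}\le1/t .$$

**PROOF.** Let $\phi=p_0^{\otimes n}/(t\nu_n(C|\cdot)+\delta)$. By Lusin's theorem $\phi$ is continuous on a compact set $H$ of $P_0^n$-probability as near 1 as we please. The function $1_C(P)1_H(x)\phi(x)$ is bounded and upper semicontinuous. Weak convergence of the joint laws therefore gives
$$\limsup_j\int_H\phi\,\nu_{j,n}(C|x)\,d\lambda^n\le\int_H\phi\,\nu_n(C|x)\,d\lambda^n\le1/t .$$
Now apply Markov's inequality. ∎

**The normal example.** As in [9], take $P_\theta=N(\theta,1)$ and $\tau=N(0,\sigma^2)$. Extend $\theta$ continuously to $\mathcal M$ as a trimmed mean. Use a loss whose derivative is odd, bounded, continuous and strictly increasing, so that the Bayes rule is a weakly continuous function of the posterior.

Let $T_n(x)$ be any sequence of symmetric estimators. Let $g_n$ be the law of $P_\theta$ when $\theta\sim N(T_n(x),v_n)$, where $v_0=\sigma^2$ and $1/v_{n+1}>1/v_n+1$. The ratio in (7) is the exponential of a strictly concave quadratic in $\theta$, so it is bounded. Hence $T_n$ is the a.e. limit of the Bayes rules of mixtures approximating the normal model, and the limiting Bayes factors are positive. The conclusion of [9] for the no-sample problem thus places no restriction, beyond symmetry, on the limiting rules once there is a sample.

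For limits in law we can find all the possible learning curves. Given a coherent array over the normal model, put $v_n=E\operatorname{Var}(\theta|\mathcal F_{\{1,\dots,n\}})$. *The sequences which occur are exactly those with*
$$v_0=\sigma^2,\qquad 0\le v_{n+1}\le\frac{v_n}{1+v_n}.$$

To prove necessity, note that by (C1), (C2) and de Finetti's theorem, $X_{n+1}-\theta$ is standard normal and independent of $\theta$ and $\mathcal F_{\{1,\dots,n\}}$. If $\hat\theta_n$ is the conditional mean of $\theta$, then the estimate $\hat\theta_n+v_n(X_{n+1}-\hat\theta_n)/(1+v_n)$ has risk $v_n/(1+v_n)$.

For sufficiency, introduce conditionally independent normal signals $W_k$ with mean $\theta$ and precision $1/v_k-1/v_{k-1}-1$. A signal of precision zero is omitted, and $W_k=\theta$ when $v_k=0$. Then $\pi_S=\mathcal L(P_\theta|X_S,W_1,\dots,W_{|S|})$ is coherent and has the required variances.

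**The further condition.** Assumption (5) holds whenever $\sup_jE_j\int f\log f\,d\lambda<\infty$. Conclusion (b) of Theorem 3 implies that, on $\{m_n>0\}$, the normalized posteriors converge in probability under every true distribution $P_0\ll\lambda$. For a model dominated by $\lambda$, the theorem applies to the mixtures $\int\mathcal D(M_j(\theta)P_\theta)\tau(d\theta)$ of [9] when $M_j(\theta)\to\infty$.

Assumption (5) cannot be dropped. In Theorem 1 take $w_n=1$ for $n\le k$ and $w_n=w(P)$ for $n>k$, where $0<w\le1$. The law of the first $k$ observations then converges in total variation, and the posteriors have the right limit for $n\le k$. For $n>k$ they converge, on $\{m_n>0\}$, to the posteriors of the prior proportional to $wQ$.

Nor can the uniformity in condition (a) be dropped. On $[0,1]$ let $p_+$ and $p_-$ be distinct positive densities, constant on each half. Let $r_j$, $j\ge2$, be the Rademacher functions. Let $Q$ be uniform on $p_\pm$, and let $Q_j$ be uniform on $p_\pm(1\pm r_j)$. The densities are bounded, and $P(A)$ converges in law for every Borel $A$. Yet under $Q_j$ the first observation reveals the sign.

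**Generalized posteriors.** Robust methods often replace the posterior by a distribution proportional to $e^{-\ell_n(\theta,x)}\tau(d\theta)$ ([5], [16]). Suppose that $\Theta$ is compact metric, the model is identifiable, $p_\theta(y)$ is positive and continuous in $\theta$, and $\ell_n$ is real-valued, continuous in $\theta$, and measurable and symmetric in $x$. Then (7) holds. Each such procedure is therefore a limit of ordinary nonparametric Bayes procedures whose priors tend to the parametric one, with positive limiting Bayes factors. The loss need not be a sum over observations.

If no control of the Bayes factor is wanted, a single prior can give exact agreement at all sample sizes.

**THEOREM 4.** *Let $(P_\theta,\tau)$ be a parametric Bayes model and let $\lambda$ be nonatomic. Let $g_n(\theta|x)$ be jointly measurable probability densities with respect to $\tau$, symmetric in $x$, with $g_0=1$. Suppose that*
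$$g_{n+1}(\theta|x,y)\le K_{n+1}(x,y)\,g_n(\theta|x)$$
*for finite measurable $K_n$. Then there is a model in which $\theta\sim\tau$, the law of $P$ given $\theta$ is a mixture of Dirichlet processes, and $E\,d(P,P_\theta)$ is as small as desired, such that for every $n$ and a.e. $x$ the marginal likelihood is positive and the posterior density of $\theta$ equals $g_n(\theta|x)$.*

**PROOF.** Take $K_n\ge1$ symmetric, define $b_n$ by (8), and put $\phi_n=b_ng_n$. The $\phi_n$ are symmetric, decreasing in $n$, and at most 1. Fix $0<\varepsilon<1/2$ and $M>0$. Move each point of $\mathcal X$ by at most $\varepsilon$ into a countable set $D$, and let $\tilde P_\theta$ be the image of $P_\theta$.

Given $\theta$, draw a number $L$ and points $Z_1,\dots,Z_L$. For $l\ge1$, the event $L=l$ and the points are to have a symmetric subprobability density $u_l(\theta,z)$ with respect to $\lambda^l$, chosen below. With the remaining probability $L=0$. Draw $P$ from $\mathcal D(M\tilde P_\theta+\sum_i\delta_{Z_i})$.

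The samples with a tie or a point in $D$ form a null set. Outside it, the urn scheme shows that the sample has conditional density
$$\sum_{l\ge n}a_{l,n}\int u_l(\theta,x,y)\,\lambda^{l-n}(dy),\qquad a_{l,n}=\prod_{i=0}^{n-1}\frac{l-i}{M+l+i}\in(0,1].\tag{9}$$

Put $\beta_1=\varepsilon$ and $\beta_{n+1}=a_{n,n}\beta_n/4$, so that $\sum_{l>n}\beta_l\le a_{n,n}\beta_n/3$. Consider sequences of symmetric measurable functions with $0\le u_n\le\beta_n\phi_n$. They form a complete space under the distance $\sup_n\sup|u_n-u'_n|/(\beta_n\phi_n)$, where $0/0=0$. Define
$$(\mathcal Tu)_n=\beta_n\phi_n-\frac1{a_{n,n}}\sum_{l>n}a_{l,n}\int u_l\,d\lambda^{l-n}.$$
Since $\phi_l\le\phi_n$ for $l>n$, the map $\mathcal T$ preserves this space and contracts distances by a factor $1/3$. For its fixed point, (9) equals $a_{n,n}\beta_nb_n(x)g_n(\theta|x)$. This proves the assertions about the marginal likelihood and the posterior.

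Finally, $\Pr(L\ge1|\theta)\le\sum_n\beta_n\le4\varepsilon/3<1$. So the model is well defined, and $E\,d(P,P_\theta)\le4\varepsilon+M^{-1/2}$. ∎

In the normal example, Theorem 4 covers the power posterior of [16] with exponent $\alpha/(\alpha+n)$, since its precision is strictly increasing in $n$. The prior constructed here regards the actual data as very improbable, and is not proposed for use. It shows that being exactly Bayes for a prior weakly close to the parametric one says little about a procedure. Corollary 1(b) and Theorem 3 identify the additional information which does: the Bayes factor or, under (5), the second moments of the prior.
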